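# Safe Gray-Box Optimization using Local Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential gray-box optimization, a known loss is applied to the outputs of a model whose parameters must be learned from noisy measurements. The regret guarantee for optimism in this setting requires a global solution of a nonconvex problem at every time step, and it does not cover constraints on the unknown outputs. We remove both restrictions. We apply a local interior-point method to the optimistic problem and stop it when the barrier parameter has fallen to the level of the output uncertainty. The analysis rests on one fact: where the outputs are accurately known, a second-order stationary point of the optimistic barrier problem is nearly stationary for the true problem. For arbitrary sequences of smooth nonconvex problems, the method takes polynomially many steps and, with high probability, never violates a constraint. It certifies its costs with stationarity errors that sum to $\tilde{\mathcal O}(n_\theta\sqrt N)$. Under an error bound, the regret has the same order: against the global optimum for linear and strongly convex programs, and against a local optimum for nondegenerate nonconvex programs. A lower bound shows that this rate is optimal up to logarithms.

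**Keywords:** gray-box optimization, optimism in the face of uncertainty, safe exploration, interior-point method, regret bound

## 1. Introduction

Engineering decisions are often computed from a nonlinear program whose structure is known but whose parameters are not. The cost and the operating limits are given functions of some system outputs, and a parametric model predicts these outputs from the action. Measuring the outputs during operation allows the model to be learned while it is being used.

Baumgärtner, Simpson and Diehl (2026) formalize this as sequential gray-box optimization. Their method minimizes the loss jointly over the action and over all parameters that are plausible given the data. With $n_\theta$ parameters, its regret after $N$ steps is $\tilde{\mathcal O}(n_\theta\sqrt N)$. They identify two remaining problems. The analysis needs a global minimizer of each optimistic problem, and safe exploration under joint input-output constraints is left open.

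The first problem is substantial. The optimistic problem is NP-hard already for linear bandits on polytopes (Dani et al., 2008), although the problem with known parameters is then a linear program. Substituting a strict local minimizer can cause linear regret (Section 7.1).

This paper shows that a local solver is nevertheless sufficient, and that the same solver can explore safely. The reason lies in the Hessian of the optimistic problem. Its mixed action-parameter block measures how strongly the gradients with respect to the action depend on the unknown parameter. If these gradients are too uncertain, the Hessian is indefinite and a second-order solver keeps moving. The solver therefore ends in one of two situations. Either it reaches an action with uncertain outputs, which is worth measuring, or it converges to an action that is nearly stationary for the true system. Gradient matching, which modifier adaptation enforces with estimates of the plant gradients (Marchetti et al., 2009), thus follows from local optimism.

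### 1.1 Related Work

Several works study inexact acquisition optimization. Kim and Choi (2019) compare the instantaneous regret of local and global optimizers. Kim et al. (2025) bound the regret in terms of the accumulated shortfall from the global optimum of the acquisition function, which a local solver does not control. Doumont et al. (2026) give an ascent method for the acquisition function of linear models, with a local convergence guarantee. For affine models and convex costs, the optimistic problem can be replaced by a family of convex programs (Dani et al., 2008; Cassel et al., 2022). This construction does not cover nonlinear regressors.

Local benchmarks for nonconvex online problems appear in Hazan et al. (2017), with gradient feedback, and in Dong et al. (2021), with deterministic rewards. A recent analysis of local Bayesian optimization (arXiv:2612.31563) treats a fixed objective, using batches designed to estimate its gradient.

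For safe exploration, square-root regret is known for linear bandits with linear constraints (Amani et al., 2019; Pacchiano et al., 2021). Sui et al. (2015) allow nonconvex constraints but search globally over a safe set. Xu et al. (2023) treat each constraint optimistically, as we do, but solve the resulting problem globally and allow violations. Closest to our method is the log-barrier approach of Usmanova et al. (2022), which is local and safe. For one fixed problem, it needs of order $\varepsilon^{-7}$ measurements to find an $\varepsilon$-KKT point, and $\varepsilon^{-5}$ to find an $\varepsilon$-minimizer under strong convexity. It uses no parametric model, so its rates and ours concern different assumptions.

Our method borrows Huard's (1967) method of centers and a stationarity measure of the type used by Polak (1997). For the complexity of nonconvex barrier methods with known data, see Hinder and Ye (2018). The new ingredients are the stopping rule and the passage from optimistic to true stationarity in Lemma 4.

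### 1.2 Contribution

We give a method for time-varying gray-box problems with nonconvex costs and nonconvex joint input-output constraints. To our knowledge, it is the first for this class to combine polynomial complexity, zero constraint violations and a square-root rate. Safety and the stationarity bound require no convexity, constraint qualification or nondegeneracy. Conditions of that kind are needed only to turn stationarity into regret, and only for the true system.

### 1.3 Outline

Sections 2 and 3 describe the problem and the confidence sets. Section 4 presents the method, and Section 5 proves the main theorem. Section 6 treats convex and nondegenerate problems and gives the lower bound. Section 7 contains examples, and Section 8 concludes.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|x\|_M^2=x^\top Mx$ for $M\succeq0$. Time runs over $n=0,\dots,N-1$ with $N\ge2$. The index $n$ is dropped when a single time step is considered. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

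## 2. Problem statement

At time $n$, we are given a regressor function $A_n$ and functions $l_{n,0},\dots,l_{n,m}$, all twice continuously differentiable. Let
$$g_{n,j}(u,\theta)=l_{n,j}(u,A_n(u)\theta),\qquad \varphi_n(u)=g_{n,0}(u,\theta^\star).$$
The true problem is
$$\min_{u\in\mathbb R^{n_u}}\ \varphi_n(u)\quad\text{s.t.}\quad g_{n,j}(u,\theta^\star)\le0,\quad j=1,\dots,m.\tag{1}$$
Input constraints are included among the $m\ge1$ constraints, and we set $p=m+1$. After applying $u_n$, we observe $y_n=A_n(u_n)\theta^\star+v_n$. The sequence of problems is arbitrary.

**Assumption 1 (Noise).** Given the past and $u_n$, the noise $v_n$ is zero-mean subgaussian with proxy variance $c_v^2V^{-1}$, where $V\succ0$.

**Assumption 2 (Admissible parameters).** The set $\Theta=\{\theta: q_i(\theta)\ge0,\ i=1,\dots,\nu-1\}$ is described by affine or concave quadratic functions that are all positive at some point $\theta^\circ$. It contains $\theta^\star$ and $\mu_0$, and $\|\theta-\mu_0\|_{\Lambda_0}\le c_\theta$ on $\Theta$, where $\Lambda_0\succ0$.

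Thus $\nu\ge2$, and an ellipsoid has $\nu=2$. Let
$$\mathcal U=\{u:\ \min_{\theta\in\Theta}g_j(u,\theta)\le0,\ j=1,\dots,m\}$$
be the set of plausibly feasible actions. We assume that it is bounded. We choose units such that $\mathcal U$ and $\Theta$ have diameter at most one, and such that $0\le g_0\le1$ and $g_j\ge-1$ on $\mathcal U\times\Theta$.

**Assumption 3 (Smoothness).** There are a known constant $L$ and matrices $M_j\succeq0$ with the following property. For $u\in\mathcal U$ and $\theta,\theta'\in\Theta$, put $\xi=\theta'-\theta$ and $r=L\|A(u)\xi\|_V$. Then, for $j=0,\dots,m$ and all $d\in\mathbb R^{n_u}$,
$$|\nabla_\theta g_j^\top\xi|\le r,\qquad \xi^\top\nabla^2_{\theta\theta}g_j\,\xi\le r^2,\qquad \nabla^2_{uu}g_j\preceq M_j,\tag{2}$$
$$\big|\big(\nabla_ug_j(u,\theta')-\nabla_ug_j-\nabla^2_{u\theta}g_j\,\xi\big)^\top d\big|\le r\|d\|_{M_j}.\tag{3}$$
Derivatives without arguments are taken at $(u,\theta)$.

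For each problem, such constants exist by compactness. To see this for (3), let $z=A(u)\theta$ and $z'=A(u)\theta'$, and let $A_d$ be the derivative of $A$ along $d$. The expression inside the absolute value equals
$$\big(\nabla l_j(u,z')-\nabla l_j(u,z)\big)^\top(d,A_d\theta')-(d,A_d\theta)^\top\nabla^2l_j(u,z)\,(0,z'-z),$$
which is $\mathcal O(\|z'-z\|\|d\|)$. It vanishes if $l_j$ is affine in $z$. The method does not need to know the matrices $M_j$.

**Assumption 4 (Safe initial guess).** For a known $\zeta\in(0,1]$, each problem comes with an action $u^0$ and a cost cap $c^0\le1$ such that $\varphi(u^0)\le c^0-\zeta$ and $g_j(u^0,\theta^\star)\le-\zeta$ for $j\ge1$.

The *basin* $\mathcal B$ is the connected component containing $u^0$ of the set of feasible actions of (1) with cost at most $c^0$. Let
$$\mathcal K=\{(u,c):\ u\in\mathcal B,\ \varphi(u)\le c\le c^0\}.$$
For $(u,c)\in\mathcal K$, write $f_0=\varphi-c$ and $f_j=g_j(\cdot,\theta^\star)$ for $j\ge1$. The *stationarity error* is
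$$\psi(u,c)=-\min_{\|d\|\le1}\ \max_{0\le j\le m}\Big\{f_j(u)+\nabla f_j(u)^\top d+\|d\|_{M_j}^2\Big\}\ \ge0.\tag{4}$$
We call the expressions in braces the *local models*. They are convex in $d$.

The error $\psi$ is a Fritz John residual of the true problem. Indeed, let $\bar M=\max_j\|M_j\|$. By the minimax theorem, there are weights $\lambda_j\ge0$ summing to one with
$$\sum_j\lambda_j|f_j(u)|\le\psi,\qquad \Big\|\sum_j\lambda_j\nabla f_j(u)\Big\|\le2\max\big(\psi,\sqrt{\bar M\psi}\big).$$

Given reference values $\varphi_n^\dagger\ge0$, the regret is
$$R_N=\sum_{n=0}^{N-1}\max\big(0,\varphi_n(u_n)-\varphi_n^\dagger\big).$$
The reference values satisfy an *error bound* with constant $\kappa$ if
$$c-\varphi_n^\dagger\le\kappa\,\psi_n(u,c)\quad\text{for all }(u,c)\in\mathcal K_n\text{ and all }n.\tag{5}$$
Section 6 verifies (5) for global and for local optima.

## 3. Least-squares estimation and confidence sets

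Let $\mu_n$ minimize $\|\theta-\mu_0\|^2_{\Lambda_0}+\sum_{i<n}\|y_i-A_i(u_i)\theta\|_V^2$ over $\Theta$. Define
$$\Lambda_n=\Lambda_0+\sum_{i<n}A_i(u_i)^\top VA_i(u_i),\qquad \Gamma_n=\log\det(\Lambda_0^{-1}\Lambda_n),$$
$$\gamma_n^2=c_\theta^2+c_v^2\Gamma_n+2c_v^2\log(1/\delta),\qquad \tilde A_n=V^{1/2}A_n(u_n)\Lambda_n^{-1/2}.$$
We use the following results from Section 3 and the appendix of Baumgärtner et al. (2026), which extend those of Abbasi-Yadkori et al. (2011).

**Theorem 1 (Confidence bound and elliptical potential).** Under Assumptions 1 and 2, with probability at least $1-\delta$, we have $\|\theta^\star-\mu_n\|_{\Lambda_n}\le\gamma_n$ for all $n$. For every action sequence,
$$\sum_{n<N}\min(1,\|\tilde A_n\|^2)\le2\Gamma_N.$$
If $\|V^{1/2}A_n(u)\Lambda_0^{-1/2}\|_{\mathrm F}\le c_A$ throughout, then $\Gamma_N\le n_\theta\log(1+Nc_A^2/n_\theta)$.

At time $n$, put $q_\nu(\theta)=1-\|\theta-\mu_n\|^2_{\Lambda_n}/\gamma_n^2$. The confidence set is $C=\{\theta:q_i(\theta)\ge0,\ i=1,\dots,\nu\}$. The *output uncertainty* of an action is
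$$w(u)=2L\gamma_n\|V^{1/2}A(u)\Lambda_n^{-1/2}\|.$$
For $u\in\mathcal U$ and $\theta,\theta'\in C$, the number $r$ in Assumption 3 is at most $w(u)$. In particular,
$$|g_j(u,\theta)-g_j(u,\theta')|\le w(u).\tag{6}$$

Since $\mu_n\in\Theta$, all $q_i$ are positive at points near $\mu_n$ on the open segment towards $\theta^\circ$. Let $\theta^c$ maximize the concave function $\sum_i\log q_i$ up to an additive error of one. Define the barrier
$$b(\theta)=2+\frac1\nu\sum_{i=1}^\nu\log\frac{q_i(\theta^c)}{q_i(\theta)}.$$
It is convex, with $b\ge1$ and $b(\theta^c)=2$.

## 4. A Local Method for Safe Gray-Box Optimization

We give each function its own copy of the parameter. The optimistic problem is then to minimize $g_0(u,\theta_0)$ subject to $g_j(u,\theta_j)\le0$ for $j\ge1$ and $\theta_0,\dots,\theta_m\in C$. Without output constraints, this is the problem of Baumgärtner et al. (2026).

For a barrier parameter $\tau>0$ and a cost cap $c$, let
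$$\omega=\frac{\tau}{150\nu},\qquad\eta=\frac{\tau\omega}2,$$
$$h_0=g_0(u,\theta_0)-c+\omega b(\theta_0),\qquad h_j=g_j(u,\theta_j)+\omega b(\theta_j)\quad(j\ge1).$$
The term $\omega b$ keeps each parameter inside $C$ and also acts as a safety margin. In the variables $x=(t,u,\theta_0,\dots,\theta_m)$, the barrier function for minimizing $\max_jh_j$ is
$$F(x)=t-\tau\sum_{j=0}^m\log(t-h_j).\tag{7}$$
Its domain consists of the points where all $q_i(\theta_j)$ and all *slacks* $t-h_j$ are positive.

We call $x$ *stationary* if $\|\nabla F(x)\|\le\eta$ and $\nabla^2F(x)\succeq-\eta I$. A *descent step* is a move along a segment in the domain on which $F$ does not exceed its initial value and $w$ exceeds its initial value by at most $\omega/2$.

**The method.** At each time step, start from
$$\tau=\tau_0:=\frac{\zeta}{2p\log(4/\zeta)},\qquad c=c^0,\qquad x=(-\zeta/2,\,u^0,\,\theta^c,\dots,\theta^c).$$
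Repeatedly carry out the first rule that applies.

1. If $w(u)\ge\omega/2$ or $\tau\le\tau_0/N$, stop and apply $u_n=u$.
2. If $F(x)\le-\tau$, replace $(t,c)$ by $(t+\tau,c-\tau)$.
3. If $x$ is stationary, halve $\tau$ and update $\omega$ and $\eta$.
4. Otherwise, take a descent step.

If the starting point is outside the domain or has $F>0$, we apply $u^0$. Any local solver that produces descent steps and terminates can be used in rule 4. Note that $p\tau\le1/2$ and $\omega\le\tau/300$ throughout.

**Lemma 2 (Safety).** Suppose $\theta^\star\in C$ and $w(u^0)<\omega/2$ at $\tau=\tau_0$. Then every point on the path of the method satisfies
$$-1<t<F(x)\le0,\qquad 0<t-h_j<1,\qquad w(u)\le\omega,\qquad (u,c)\in\mathcal K.$$

*Proof.* At the start, (6) gives $h_j\le-\zeta+5\omega/2$. Every slack is therefore at least $\zeta/4$, and $F\le-\zeta/2+p\tau_0\log(4/\zeta)=0$.

Consider any point of the domain with $t\le0$. There $g_j(u,\theta_j)<0$ for $j\ge1$, so $u\in\mathcal U$ and $h_j>-1$ for all $j$. Hence all slacks lie in $(0,1)$ and $-1<t<F$. In particular, $t$ cannot reach zero along a continuous path on which $F\le0$.

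Rules 2 and 4 move along such paths, since rule 2 decreases no slack and raises $F$ by at most $\tau$. Rule 3 increases the slacks and halves the weight of positive barrier terms, so it decreases $F$. This proves the first two claims.

Rules 2 to 4 are used only when $w(u)<\omega/2$, so they preserve $w(u)\le\omega$. By (6) and $b\ge1$, we obtain $f_j(u)\le h_j<t<0$ for all $j$. Thus $u$ is feasible and $\varphi(u)<c\le c^0$. The path is continuous in $u$ and starts at $u^0$, so it stays in $\mathcal B$. ∎

Next we bound the computational effort. Let $K\ge1$ bound the first three derivatives of all $g_j$ and $q_i$, and the Lipschitz constant of $w$, within distance one of $\mathcal U\times\Theta$. Let it also bound $1/\max_Cq_i$ for all $i$.

For problem data with uniformly bounded derivatives, $K$ is polynomial in $N$. Indeed, $\|\Lambda_n\|$ grows at most linearly and $q_\nu(\mu_n)=1$. Moving from $\mu_n$ towards $\theta^\circ$ gives $\max_Cq_i\ge\min(1,\gamma_n\|\Lambda_n\|^{-1/2})\,q_i(\theta^\circ)$ for $i<\nu$.

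**Proposition 3 (Polynomial complexity).** The descent steps can be chosen such that the method stops after a number of iterations polynomial in $K,m,\nu,1/\zeta$ and $N$. Each iteration needs the value of $w$, the value, gradient and Hessian of $F$, and a smallest eigenpair of the Hessian.

*Proof.* Once the starting point has $F\le0$, the first three claims of Lemma 2 hold whether or not $\theta^\star\in C$. Since $h_0<0$ implies $c>0$, the potential $F+2c$ stays in $[-1,2]$. Rule 2 lowers it by at least $\tau$. Rule 3 does not raise it and is used at most $\lceil\log_2N\rceil$ times. It thus suffices to find an inverse polynomial decrease of $F$ in rule 4. We distinguish three cases.

(a) Some slack is below $\tau/10$. Increasing $t$ by $\tau$ changes $F$ by at most $\tau-\tau\log11\le-\tau$. This is a descent step because $F$ is convex in $t$.

(b) Some $q_i(\theta_j)$ is below $q_i(\theta^c)/(20\nu)$. Move $\theta_j$ a fraction $1/(2\nu)$ of the way to $\theta^c$. By concavity, $q_i$ grows by a factor of at least ten, and every other $q_k$ retains a fraction $1-1/(2\nu)$ of its value. Hence $\sum_k\log q_k$ grows by at least $\log10-1>5/4$. Meanwhile, $g_j$ grows by at most $w(u)/(2\nu)\le\omega/(4\nu)$. So $h_j$ falls by at least $\omega/\nu$, and $F$ falls by at least $\tau\log(1+\omega/\nu)$. By convexity of $b$ and (2), $h_j$ does not exceed its initial value on the segment.

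(c) Neither case applies. The computation in (b), applied to $\theta^c$ and a maximizer of $q_i$ on $C$, shows that $q_i(\theta^c)\ge\max_Cq_i/(20\nu)$. Hence all $q_i(\theta_j)$ are at least $1/(400\nu^2K)$, and all slacks are at least $\tau/10$. There is therefore a polynomially bounded $B\ge2K/\omega$ such that the ball of radius $1/B$ around $x$ lies in the domain, and the first three derivatives of $F$ are bounded by $B$ on it.

If $\|\nabla F\|>\eta$, a step of length $\eta/B$ along $-\nabla F$ lowers $F$ by at least $\eta^2/(2B)$. Otherwise, the Hessian has an eigenvalue below $-\eta$. A step of the same length along its eigenvector, signed to have nonpositive slope, lowers $F$ by at least $\eta^3/(3B^2)$. By Taylor's theorem and $K/B\le\omega/2$, both are descent steps. ∎

## 5. Regret Analysis

The following lemma is the core of the paper. Its hypothesis bounds the uncertainty of the outputs at a single action. Its conclusion concerns the true gradients at that action.

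**Lemma 4 (Optimistic stationarity implies true stationarity).** Suppose $\theta^\star\in C$. Whenever rule 3 is used, the values before halving satisfy
$$\psi(u,c)\le p\tau\big(7+\log(1/\tau)\big).$$

*Proof.* The point $x$ is stationary, $F(x)>-\tau$, and $w:=w(u)<\omega/2$. Put $\lambda_j=\tau/(t-h_j)$. By Lemma 2, $\lambda_j\ge\tau$. All sums run over $j=0,\dots,m$, and derivatives of $g_j$ are taken at $(u,\theta_j)$. We have
$$\partial_tF=1-\sum\lambda_j,\qquad\nabla_uF=\sum\lambda_j\nabla_ug_j,\qquad\nabla_{\theta_j}F=\lambda_j\big(\nabla_\theta g_j+\omega\nabla b(\theta_j)\big).$$

*Step 1: the value of $t$.* The first identity gives $0.99\le\sum\lambda_j\le1.01$. Every slack is therefore at least $\tau/1.01$, and $F>-\tau$ yields
$$-t\le\tau+p\tau\log(1.01/\tau)\le p\tau\big(1+\log(1/\tau)\big).$$
It remains to show that $\psi+t\le6p\tau$. We may assume $\psi+t\ge0$.

*Step 2: the parameters are well centered.* Let $\theta'\in C$ and $\xi=\theta'-\theta_j$. The third identity gives
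$$\omega|\nabla b(\theta_j)^\top\xi|\le\eta/\tau+w\le\omega.$$
Taking $\theta'=\theta^c$, convexity gives $b(\theta_j)\le3$. Taking $\theta'=\theta^\star$ and writing $\xi_j=\theta^\star-\theta_j$, Lemma 9 gives
$$\xi_j^\top\nabla^2b(\theta_j)\,\xi_j\le4\nu+1.\tag{8}$$

*Step 3: first-order conditions.* Let $d$ attain the minimum in (4). Define
$$S=\sum\lambda_j\big(t-f_j(u)\big),\qquad P=\sum\lambda_j\big(t-f_j(u)-\nabla f_j(u)^\top d\big),\qquad Z=\sum\lambda_j\|d\|^2_{M_j},$$
$$Y=\sum\lambda_j|\nabla_ug_j^\top d|,\qquad E=\sum\lambda_j\big|(\nabla f_j(u)-\nabla_ug_j)^\top d\big|.$$
The quantity $E$ measures the mismatch between the true and the optimistic gradients.

By (6) and $1\le b(\theta_j)\le3$, we have $0\le h_j-f_j(u)\le3.5\omega$. So the terms of $S$ are positive and
$$S\le p\tau+4\omega\le1.01\,p\tau.$$
By the choice of $d$, the $j$th term of $P$ is at least $\lambda_j(\psi+t+\|d\|^2_{M_j})\ge0$. Hence
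$$P\ge0.99(\psi+t)+Z.\tag{9}$$
The number $\lambda_j\nabla f_j(u)^\top d$ is the difference of the $j$th terms of $S$ and $P$. Together with $|\nabla_uF^\top d|\le\eta$, this gives
$$Y\le S+P+E,\qquad P\le S+E+\eta.\tag{10}$$

*Step 4: second-order conditions bound the mismatch.* Put $D_j=d^\top\nabla^2_{u\theta}g_j\,\xi_j$ and $D=\sum\lambda_j|D_j|$. Choose $s_j\in\{-1,1\}$ with $s_jD_j=|D_j|$. For $\beta\ge0$, consider the direction
$$\chi=(0,\ d,\ -\beta s_0\xi_0,\ \dots,\ -\beta s_m\xi_m),\qquad\|\chi\|^2\le1+p\beta^2.$$
Differentiating (7) twice gives
$$\begin{aligned}\chi^\top\nabla^2F\,\chi={}&\sum\lambda_j\Big(d^\top\nabla^2_{uu}g_j\,d-2\beta|D_j|+\beta^2\xi_j^\top\big(\nabla^2_{\theta\theta}g_j+\omega\nabla^2b(\theta_j)\big)\xi_j\Big)\\&+\frac1\tau\sum\Big(\lambda_j\nabla_ug_j^\top d-\beta s_j\nabla_{\theta_j}F^\top\xi_j\Big)^2.\end{aligned}$$
The left side is at least $-\eta(1+p\beta^2)$. The second line is at most $2(Y^2+\beta^2\eta^2)/\tau$. Using (2) and (8), we obtain
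$$0\le Z+\eta+\frac{2Y^2}{\tau}-2\beta D+\beta^2Q,$$
where
$$Q=1.01\big(w^2+(4\nu+1)\omega\big)+\frac{2\eta^2}\tau+p\eta\le\big(1.01(4\nu+2)+1\big)\omega\le6\nu\omega=\frac{\tau}{25}.$$
Choosing $\beta=25D/\tau$ yields $25D^2\le\tau(Z+\eta)+2Y^2$. Consequently,
$$D\le0.1(\tau+Z+\eta)+0.3Y.$$
By (3), we also have
$$E\le D+\sum\lambda_jw\|d\|_{M_j}\le D+0.1Z+2.5w^2\sum\lambda_j.$$
Since $w<\omega/2$ and $\eta\le\omega\le\tau/300$, it follows that
$$E\le0.2Z+0.3Y+0.2\tau.\tag{11}$$

*Step 5: conclusion.* Insert $Z\le P$ and the first inequality of (10) into (11). This gives $0.7E\le0.5P+0.3S+0.2\tau$. The second inequality of (10) then gives
$$P\le5S+\tau+3.5\eta\le5.6\,p\tau.$$
By (9), $\psi+t\le6p\tau$. ∎

To state the main result, define
$$\Sigma_N=\frac1N+2\max(1,600\nu L\gamma_N)^2\,\Gamma_N,\qquad\ell_N=7+\log\frac N{\tau_0}.$$

**Theorem 5 (Safety, stationarity and regret).** Suppose Assumptions 1 to 4 hold. With probability at least $1-\delta$, the following statements hold.

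(i) Every applied action $u_n$ lies in $\mathcal B_n$. In particular, no constraint is ever violated.

(ii) There is a set $\mathcal T$, containing all but at most $\Sigma_N/\tau_0^2$ time steps, on which the method produces pairs $(\hat u_n,\hat c_n)\in\mathcal K_n$ with
$$\varphi_n(u_n)\le\hat c_n,\qquad\sum_{n\in\mathcal T}\psi_n(\hat u_n,\hat c_n)\le2p\,\ell_N\sqrt{N\Sigma_N}.$$

(iii) If the error bound (5) holds, then
$$R_N\le\Big(2p\kappa\,\ell_N+\frac1{\tau_0}\Big)\sqrt{N\Sigma_N}.$$

*Proof.* We work on the event of Theorem 1, where $\theta^\star\in C$ at every time step. The method either stops at $u^0$ immediately or satisfies Lemma 2. This proves (i).

Let $\tau^{(n)}\le1$ be the final barrier parameter at time $n$. By rule 1, either $\tau^{(n)}\le1/N$ or
$$\tau^{(n)}\le300\nu\,w(u_n)\le600\nu L\gamma_N\|\tilde A_n\|.$$
In the second case, $\tau^{(n)}\le\max(1,600\nu L\gamma_N)\min(1,\|\tilde A_n\|)$. Theorem 1 and the Cauchy–Schwarz inequality give
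$$\sum_n\big(\tau^{(n)}\big)^2\le\Sigma_N,\qquad\sum_n\tau^{(n)}\le\sqrt{N\Sigma_N}.\tag{12}$$

Let $\mathcal T$ consist of the time steps at which rule 3 is used. Outside $\mathcal T$ we have $\tau^{(n)}=\tau_0$, so (12) bounds the number of these steps. For $n\in\mathcal T$, let $(\hat u_n,\hat c_n)$ be the pair at the last use of rule 3. The barrier parameter was then $2\tau^{(n)}>\tau_0/N$, so Lemma 4 gives
$$\psi_n(\hat u_n,\hat c_n)\le2p\,\ell_N\tau^{(n)}.$$
The cap never increases, so Lemma 2 gives $\varphi_n(u_n)\le\hat c_n$. With (12), this proves (ii).

Under (5), a step in $\mathcal T$ has regret at most $2p\kappa\ell_N\tau^{(n)}$. Any other step has regret at most $1=\tau^{(n)}/\tau_0$. Summing proves (iii). ∎

For fixed $L,c_\theta,c_v$ and $c_A$, Theorem 1 gives $\sqrt{\Sigma_N}=\tilde{\mathcal O}(\nu n_\theta)$. The data-independent form of (iii) is therefore
$$R_N=\tilde{\mathcal O}\big((\kappa+\zeta^{-1})\,m\,\nu\,n_\theta\sqrt N\big).\tag{13}$$
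The numbers of inputs and outputs do not enter explicitly. The number of exceptional steps in (ii) is polylogarithmic in $N$.

## 6. Convex and nondegenerate problems

We first consider the case where the true problem is convex. The other admissible models and the optimistic problem may still be nonconvex.

**Corollary 6 (Regret against the global optimum).** Suppose all functions $g_j(\cdot,\theta^\star)$ are convex. Suppose also that there is $\kappa_0\ge1$ such that, for all feasible $u,u'$ and $j=0,\dots,m$,
$$g_j(u',\theta^\star)\ge g_j(u,\theta^\star)+\nabla_ug_j(u,\theta^\star)^\top(u'-u)+\kappa_0^{-1}\|u'-u\|^2_{M_j}.$$
Then Theorem 5(iii) holds with $\varphi_n^\dagger$ the optimal value of (1) and $\kappa=2\kappa_0/\zeta$.

*Proof.* Let $u^\star$ be optimal and $(u,c)\in\mathcal K$. Put $\alpha=(c-\varphi^\dagger)/2$ and $\bar u=(1-\alpha)u^\star+\alpha u^0$. By convexity, $f_0(\bar u)\le-\alpha$ and $f_j(\bar u)\le-\alpha\zeta$ for $j\ge1$. At $d=(\bar u-u)/\kappa_0$, the $j$th local model is at most
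$$(1-\kappa_0^{-1})f_j(u)+\kappa_0^{-1}f_j(\bar u)\le-\alpha\zeta/\kappa_0.$$
Hence $\psi(u,c)\ge\alpha\zeta/\kappa_0$, which is (5). ∎

This covers strongly convex functions. It also covers linear programs with unknown coefficients, where $M_j=0$ and $\kappa_0=1$, and any mixture of the two.

For nonconvex problems, we use the standard conditions of nonlinear programming. These are the Mangasarian–Fromovitz and linear independence constraint qualifications (MFCQ and LICQ) and the second-order sufficient condition (SOSC).

**Corollary 7 (Regret against a local optimum).** Suppose the problems, with their initial guesses and caps, are taken in any order from a fixed finite collection. Suppose the true problem satisfies MFCQ on each basin. Let $\varphi_n^\dagger$ be the largest cost of a KKT point in $\mathcal B_n$. Then the regret is $o(N)$ with probability at least $1-\delta$. If every KKT point in the basins satisfies LICQ and SOSC, then (5) holds for a finite $\kappa$, and so does (13).

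In particular, if the only KKT point in each basin is a nondegenerate local minimizer, the regret against these minimizers is $\tilde{\mathcal O}(\sqrt N)$.

*Proof.* Fix one problem. The set $\mathcal K$ is compact and $\psi$ is continuous. Unless $u$ is a KKT point and $c=\varphi(u)$, some direction strictly decreases every $f_j$ that vanishes at $u$. This follows from MFCQ if $c>\varphi(u)$, and from MFCQ and Gordan's theorem otherwise. A short step in this direction shows that $\psi(u,c)>0$. The same argument shows that a minimizer of $\varphi$ on $\mathcal B$ is a KKT point. The KKT points are the zeros of $\psi(u,\varphi(u))$, so $\varphi^\dagger$ is well defined.

For every $\alpha>0$, the function $\psi$ is thus bounded away from zero on $\mathcal K\cap\{c\ge\varphi^\dagger+\alpha\}$. So (5) holds for the reference value $\varphi^\dagger+\alpha$, and Theorem 5 gives $R_N\le\alpha N+\tilde{\mathcal O}(\sqrt N)$. This proves the first claim.

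Under LICQ and SOSC, Lemma 10 gives (5) near each zero of $\psi$. Compactness extends it to all of $\mathcal K$. ∎

The dependence of (13) on $n_\theta$, $N$ and $\kappa+\zeta^{-1}$ cannot be improved, even with unlimited computation.

**Proposition 8 (Lower bound).** Let $\rho\in(0,1/2]$ and $N\ge n_\theta^2/\rho^2$. There is a time-invariant problem with standard Gaussian noise, $m=3$, $\nu=2$, $L=1$, $\zeta=\rho/2$ and $\kappa=8/\rho$ for which the following holds. If a policy acts in $\mathcal U$ and, for every $\theta^\star\in\Theta$, avoids all violations with probability at least $1-1/N$, then for some $\theta^\star$,
$$\mathbb E[R_N]\ge\frac{n_\theta\sqrt N}{64\sqrt3\,\rho}-\frac12.$$

*Proof.* Take $u=(a,s)\in\mathbb R^{n_\theta}\times\mathbb R$, output $z=a^\top\theta$, $\Theta=\{\|\theta\|\le\rho\}$, and
$$l_0=\frac{s+1}4,\qquad l_1=\|a\|^2-1,\qquad l_2=\frac{s-3}4,\qquad l_3=\frac{z-\rho s}4.$$
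Use $u^0=(0,2)$ and $c^0=1$. After rescaling $u$ by a factor of five, the assumptions hold, and Corollary 6 applies with $\kappa_0=2$.

The optimal value of $s$ is $-\|\theta^\star\|/\rho$. Feasible actions have $s\ge a^\top\theta^\star/\rho$, and all actions in $\mathcal U$ have $s\ge a^\top\theta^\star/\rho-2$. Hence
$$\mathbb E[R_N]\ge\frac1{4\rho}\,\mathbb E\sum_n\big(a_n^\top\theta^\star+\|\theta^\star\|\big)-\frac12.$$
The expectation on the right is the regret of a linear bandit policy on the unit ball. By Theorem 24.2 of Lattimore and Szepesvári (2020), for $n_\theta\le2N$ it is at least $n_\theta\sqrt N/(16\sqrt3)$ for some parameter with $\|\theta^\star\|^2=n_\theta^2/(48N)$. This parameter lies in $\Theta$. ∎

## 7. Illustrative examples

The examples are written in their natural units. In the first two, $\Theta$ is the unit disc, $\mu_0=0$, $\Lambda_0=I$ and $V=1$. Superscripts denote coordinates.

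### 7.1 A strict local minimizer is not sufficient

Let $u\in[0,1]$, let the cost be the output $z=(1-u)\theta^1+u\theta^2$, and let $\theta^\star=(0,-1/2)$. Suppose all past actions were zero and $\theta^\star\in C$. Then $C$ is strictly convex and symmetric in $\theta^2$. The coordinate $\theta^1$ therefore has a unique minimizer $\tilde\theta$ on $C$, with $\tilde\theta^2=0$. Since $\theta^\star\ne\tilde\theta$, we have $\tilde\theta^1<0$.

The optimistic objective is $\theta^1+u(\theta^2-\theta^1)$, and the coefficient of $u$ is positive near $\tilde\theta$. So $(0,\tilde\theta)$ is a strict local minimizer. A local solver may return it at every time step, with regret $N/2$. By Corollary 6, the method of Section 4 has regret $\tilde{\mathcal O}(\sqrt N)$.

### 7.2 The second-order test is needed

Let $z=\theta^1+u\theta^2$, with cost $u^2+z$, constraint $u^2\le1$ and $u^0=0$. Take $\theta^c$ to be the exact center. While all past actions are zero, $F$ is unchanged when the signs of $u$ and of all coordinates $\theta_j^2$ are flipped together. Gradient steps keep these variables at zero. A version of the method with gradient steps and no Hessian test thus applies $u_n=0$ forever. Its regret is linear whenever the second coordinate of $\theta^\star$ is nonzero.

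### 7.3 Application example

In the steel recycling problem of Baumgärtner et al. (2026), scrap heaps with unknown copper concentrations $\theta^\star$ are mixed in proportions $u$ at changing prices. Impose the copper limit $u^\top\theta^\star\le z_{\mathrm{target}}$ as a hard constraint, and suppose one strictly feasible mix is known. After eliminating the equality $\mathbf 1^\top u=1$, Corollary 6 applies with $M_j=0$. With high probability, no batch exceeds the limit, and the regret against the cheapest feasible mixes is $\tilde{\mathcal O}(\sqrt N)$ for every bounded price sequence.

## 8. Conclusions and Outlook

Optimism in gray-box optimization does not require global optimization. A local second-order solver, stopped at the level of the output uncertainty, explores safely under nonconvex joint input-output constraints. It attains the optimal dependence on the horizon and the number of parameters, up to logarithms.

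For nonconvex problems, the guarantee is first-order, so the reference value in Corollary 7 may belong to a saddle point of the basin. The factor $m\nu$ in (13) is not shown to be necessary, and methods specialized to affine problems can have a better dependence on the dimension. Excluding saddle points and reducing this factor are natural next steps.

## Appendix A. Additional Lemmas

The first lemma is a standard estimate for logarithmic barriers (cf. Nesterov and Nemirovskii, 1994).

**Lemma 9.** Let all $q_i(\theta)$ be positive, let $\theta'\in C$, and put $\xi=\theta'-\theta$. Then
$$\xi^\top\nabla^2b(\theta)\,\xi\le\nu\big(1-\nabla b(\theta)^\top\xi\big)^2+1.$$

*Proof.* Put $\alpha_i=\nabla q_i(\theta)^\top\xi/q_i(\theta)$ and $\beta_i=-\xi^\top\nabla^2q_i\,\xi/q_i(\theta)\ge0$. Since $q_i$ is quadratic and $q_i(\theta')\ge0$, we have $\beta_i\le2(1+\alpha_i)$. In particular, $1+\alpha_i\ge0$. Therefore
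$$\nu\,\xi^\top\nabla^2b\,\xi=\sum_i(\alpha_i^2+\beta_i)\le\sum_i(1+\alpha_i)^2+\nu\le\Big(\sum_i(1+\alpha_i)\Big)^2+\nu.$$
Finally, $\sum_i(1+\alpha_i)=\nu(1-\nabla b^\top\xi)$. ∎

**Lemma 10.** Let $\bar u\in\mathcal B$ be a KKT point of (1) that satisfies LICQ and SOSC. Then there is $\kappa$ such that $c-\varphi(\bar u)\le\kappa\psi(u,c)$ for all $(u,c)\in\mathcal K$ with $u$ near $\bar u$.

*Proof.* Let $J$ be the active set, $\bar\lambda$ the multiplier, $\mathcal L=\varphi+\sum_{j\in J}\bar\lambda_jf_j$, and $H=\nabla^2\mathcal L(\bar u)$. For feasible $u=\bar u+e$, put $X=-\sum_{j\in J}\bar\lambda_jf_j(u)\ge0$. Then
$$\varphi(u)-\varphi(\bar u)=X+\mathcal O(\|e\|^2).\tag{14}$$

We claim that $X+e^\top He\ge a(X+\|e\|^2)$ for some $a>0$ and all small $e$ with $u$ feasible. Otherwise, there is a sequence $e\to0$ along which $X=\mathcal O(\|e\|^2)$ and $e^\top He\le o(\|e\|^2)$. A limit $\bar e$ of $e/\|e\|$ satisfies $\nabla f_j(\bar u)^\top\bar e\le0$ and $\bar\lambda_j\nabla f_j(\bar u)^\top\bar e=0$ for $j\in J$. It also satisfies $\bar e^\top H\bar e\le0$, contradicting SOSC.

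Fix a small $s\in(0,1)$. By LICQ, there is $k=\mathcal O(\|e\|^2)$ with
$$f_j(u)+\nabla f_j(u)^\top(k-e)=-2s\bar M\|e\|^2,\qquad j\in J.$$
Let $d=s(k-e)$. For small $e$, we have $\|d\|^2\le2s^2\|e\|^2$, so the local models of all constraints are nonpositive at $d$. Using $\nabla\mathcal L(u)=He+o(\|e\|)$, we find
$$-\nabla\varphi(u)^\top d-\|d\|_{M_0}^2\ge s\Big(X+e^\top He-2s\bar M(1+\|\bar\lambda\|_1)\|e\|^2-o(\|e\|^2)\Big).$$
For $s$ and $e$ small enough, this is at least $\tfrac{sa}2(X+\|e\|^2)$. By (14) and $c\ge\varphi(u)$, the local model of $f_0$ at $d$ is therefore at most $-\Delta$, where $\Delta=a'(c-\varphi(\bar u))$ for a constant $a'\in(0,1]$. We may assume $\Delta>0$, and we have $\Delta\le1$.

LICQ also provides a fixed short vector $d'$ and $\zeta'\in(0,1]$ with the following property. For all feasible $u$ near $\bar u$, the local models of the constraints at $d'$ are at most $-\zeta'$, and that of $f_0$ is at most one. By convexity, all local models at $(1-\Delta/4)d+(\Delta/4)d'$ are at most $-\zeta'\Delta/4$. Hence $\psi(u,c)\ge\zeta'\Delta/4$. ∎

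## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- S. Amani, M. Alizadeh, and C. Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.
- K. Baumgärtner, L. Simpson, and M. Diehl. Gray-box optimization using optimism in the face of uncertainty. arXiv:2606.17726, 2026.
- A. Cassel, A. Cohen, and T. Koren. Efficient online linear control with stochastic convex costs and unknown dynamics. COLT, 2022.
- V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. NeurIPS, 2021.
- C. Doumont, H. Moss, and P. Hennig. Fast Bayesian optimization through linear models. arXiv:2610.29580, 2026.
- E. Hazan, K. Singh, and C. Zhang. Efficient regret minimization in non-convex games. ICML, 2017.
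- O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404, 2018.
- P. Huard. Resolution of mathematical programming with nonlinear constraints by the method of centres. In *Nonlinear Programming*, North-Holland, 1967.
- H. Kim, C. Liu, and Y. Chen. Bayesian optimization with inexact acquisition: Is random grid search sufficient? UAI, 2025.
- J. Kim and S. Choi. On local optimizers of acquisition functions in Bayesian optimization. arXiv:1901.08350, 2019.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Marchetti, B. Chachuat, and D. Bonvin. Modifier-adaptation methodology for real-time optimization. *Industrial & Engineering Chemistry Research*, 2009.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.
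- E. Polak. *Optimization: Algorithms and Consistent Approximations*. Springer, 1997.
- Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.
- I. Usmanova, Y. As, M. Kamgarpour, and A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415, 2022.
- W. Xu, Y. Jiang, B. Svetozarevic, and C. Jones. Constrained efficient global optimization of expensive black-box functions. ICML, 2023.
- A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.
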